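# Product Form Solutions of Markov Networks Can Be Found in Polynomial Time

Claude

*Autonomous unpublished manuscript*

We consider Markov networks whose nodes are finite automata or unit-step counters with eventually constant rates, and whose transition rates are given in matrix product form. They include Jackson networks, random neural networks with negative and positive signals, and sums of Kronecker products with arbitrary synchronization. We show that whenever such a network has a strictly positive product form, a single deterministic algorithm finds it, with no assumption of reversibility, local balance, or rapid mixing. The time is polynomial in the length of the description, the number of digits required, and, if there are counters, $\log(1/\gamma)$, where $1-\gamma$ is a given bound on their loads. For finite nodes, the existence of a positive product form can be decided exactly with polynomially many arithmetic operations. In bit operations, this exact decision is at least as hard as polynomial identity testing.

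## 1 Introduction

Take a network of $n$ nodes with state $k=(k_1,\ldots,k_n)$. Node $i$ has an integer parameter $B_i\ge1$. It is either *finite*, with states $0,\ldots,B_i$, or a *counter*, with states $0,1,2,\ldots$. The network jumps from $k$ to $k'$ at rate

$$Q(k,k')=A_1(k_1,k_1')A_2(k_2,k_2')\cdots A_n(k_n,k_n') \tag{1.1}$$

where the $A_i(a,a')$ are nonnegative rational matrices of compatible sizes, the first a row and the last a column. Jumps with $k'=k$ have no effect. For a counter we require

$$A_i(a,a')=0\ \text{ if } |a-a'|>1,\qquad A_i(a+1,a'+1)=A_i(a,a')\ \text{ if } a\ge B_i$$

and that some transition of the network lowers it from level $B_i$. The network is described by listing the matrices with $a\le B_i$.

Diagonal matrices in equation 1.1 give sums of Kronecker products, as in stochastic automata networks (Plateau 1985). Each term is a rule that may test and change any number of nodes at once. Jackson networks and the random neural networks of Gelenbe (1989) are of this kind.

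A *product form* will mean a probability distribution $\pi(k)=\prod_i\pi_i(k_i)$, with all $\pi_i(a)>0$, that satisfies global balance:

$$\sum_k\pi(k)Q(k,k')=\pi(k')\sum_kQ(k',k)\quad\text{for all }k' \tag{1.2}$$

Positivity is automatic for an irreducible network, but we do not assume irreducibility.

Gelenbe (1989) discovered that product form survives the introduction of inhibition, although the flow equations become nonlinear. Their solvability for recurrent networks was subsequently studied by Gelenbe (1990) and by Gelenbe and Schassberger (1992). His discovery raises a broader question: given a network, how can one tell whether it has a product form, and find it?

We answer this question for the networks 1.1, given a bound on the loads of any counters. If a product form exists, the flow equations have no spurious positive solutions (Theorem 1) and can be solved in polynomial time (Theorem 2). This leads to an exact test using polynomially many arithmetic operations (Theorem 3). Theorem 4 gives two limits on improving these results.

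Earlier approaches are of three kinds. The first supplies conditions: sufficient ones, such as quasi-reversibility (Kelly 1979) and the reversed compound agent theorem (Harrison 2003), or necessary and sufficient ones for particular classes (Chao *et al.* 1998; Fredes and Marckert 2020). In general these leave nonlinear equations to be solved. The second searches numerically for solutions of Harrison's conditions, by fixed-point iteration (Marin and Rota Bulò 2009) or by relaxations of a nonconvex quadratic program (Casale and Harrison 2013). This is the closest work to ours; we know of no polynomial bound for these methods. The third finds product relations from the transition graph (Comte and Grosof 2025), in time polynomial in the number of states. In our setting that number is exponential or infinite.

Several of our tools are borrowed. Theorem 1 is an entropy argument like that of Horn and Jackson (1972) for chemical kinetics. It shows that the flow equations satisfy Minty's condition, under which Anagnostides *et al.* (2025) obtain small residuals by the ellipsoid method. A small residual does not suffice here, because the flows that determine the solution can be doubly exponentially small. Our main new tool, Lemma 2, is an error bound that does not depend on the sizes of the flows. It uses the classical bound on the weights of a formal neuron (Muroga *et al.* 1961). Treating widely separated scales in layers is familiar from linear programming (Vavasis and Ye 1996), and our use of Newton's method for an exact test follows Etessami *et al.* (2012).

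## 2 The Main Properties of the Networks

Let $m$ be a positive product distribution. Averaging over the other nodes gives node $i$ the rates

$$Q_i^m(a,a')=\sum_{k,k':\,k_i=a,\ k_i'=a'}Q(k,k')\prod_{j\ne i}m_j(k_j)$$

We say that $m$ solves the *flow equations* if each $m_i$ is stationary for $Q_i^m$. Summing equation 1.2 over the other nodes shows that every product form solves them.

For a counter, $Q_i^m$ is a birth and death chain whose rates are constant from level $B_i$ on, with positive death rate there. Every positive solution therefore satisfies $m_i(a)=m_i(B_i)q_i^{a-B_i}$ for $a\ge B_i$, with $0<q_i<1$. We call $q_i$ the *load*.

Define $\phi(k)\in\mathbb Z^N$ to have the coordinates $\mathbf 1[\min(k_i,B_i)=a]$, for all $i$ and $a\le B_i$, and one *tail coordinate* $\max(k_i-B_i,0)$ for each counter. Up to normalization, every positive solution is of the form

$$m_f(k)=\exp\langle f,\phi(k)\rangle$$

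where the tail coordinates of $f\in\mathbb R^N$ are the negative numbers $\log q_i$. We consider only vectors with negative tail coordinates, and call $f$ *stationary* if $m_f$ satisfies equation 1.2. Norms are Euclidean unless indicated. The mean drift of $\phi$ is

$$v(f)=\sum_{k,k'}m_f(k)Q(k,k')[\phi(k')-\phi(k)] \tag{2.1}$$

**Theorem 1.** *Suppose that a stationary $f^*$ exists, and let $\psi(t)=e^t-1-t$. Then, for every $f$,*

$$\langle f^*-f,v(f)\rangle=\sum_{k,k'}m_f(k)Q(k,k')\,\psi\big(\langle f-f^*,\phi(k')-\phi(k)\rangle\big)\ge0 \tag{2.2}$$

*Every positive solution of the flow equations is a product form. If the network is irreducible, there is exactly one such solution.*

Appendix A contains the proof.

**2.1 Finding the Product Form.** A product form has *margin* $\gamma$ if all its loads are at most $1-\gamma$. A rational $\gamma\in(0,1/2]$ is supplied with the network, and $\ell$ denotes the total binary length of both. If all nodes are finite, the margin condition is empty and we take $\gamma=1/2$. The residual of global balance at $k'$ is

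$$R_f(k')=\sum_k\frac{m_f(k)}{m_f(k')}Q(k,k')-\sum_kQ(k',k) \tag{2.3}$$

**Theorem 2.** *There is a deterministic algorithm that, given a network 1.1, $\gamma$, and $\varepsilon=2^{-b}$, uses a number of bit operations polynomial in $\ell$ and $b$, and either reports failure or returns a rational vector $f$. It has the following properties.*

*(a) If the network has a product form with margin $\gamma$, it returns an $f$ within distance $\varepsilon$ of a stationary vector.*

*(b) Whenever it returns $f$, we have $|R_f(k)|\le\varepsilon$ for every state $k$.*

The proof is in Appendix B. Since $f$ consists of logarithms, part (a) gives the marginal probabilities to relative accuracy, however small they are. They can be very small. Store in $n$ binary nodes the length of a queue with capacity $2^n-1$, arrival rate 1, and service rate 2. The bits are independent in steady state, and the odds of bit $j$ are $2^{-2^j}$.

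**2.2 Deciding Whether a Product Form Exists.** An *arithmetic operation* is an exact addition, subtraction, multiplication, division, or comparison of rational numbers of any length.

**Theorem 3.** *There is a deterministic algorithm, using a number of arithmetic operations polynomial in $\ell$, that answers "yes" if the network has a product form with margin $\gamma$, and "no" if it has no product form.*

The proof is in Appendix C. Allender *et al.* (2009) show that problems decidable with polynomially many such operations belong to $\mathrm P^{\mathrm{PosSLP}}$, which lies in the counting hierarchy. Here PosSLP is the problem of testing whether an integer given by an arithmetic circuit is positive. Hence:

**Corollary 3.1.** *For networks 1.1 with finite nodes, the existence of a product form is decidable with polynomially many arithmetic operations, and is in $\mathrm P^{\mathrm{PosSLP}}$.*

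These results also cover product forms on a closed subset of a finite state space, such as the states with a given population, provided the subset is given by a decision diagram that reads the nodes in order. Multiplying $Q(k,k')$ by the indicator that $k$ lies in the subset preserves the form 1.1 and makes the other balance equations trivial.

**Theorem 4.** *For networks 1.1 with finite nodes:*

*(a) testing whether an arithmetic circuit over $\{0,1,+,-,\times\}$ evaluates to zero reduces in polynomial time to deciding whether a product form exists;*

*(b) if the marginals $\pi_i$ are allowed to have zeros, deciding whether a stationary product distribution exists is NP-hard.*

The circuit problem in (a) is equivalent to polynomial identity testing (Allender *et al.* 2009). Replacing arithmetic operations by bit operations in Corollary 3.1 would therefore derandomize that problem.

**Proof.** (a) We use a hierarchical Markov chain, in the manner of Etessami and Yannakakis (2009). By copying values, arrange the circuit in layers $1,\ldots,L$. The first holds constants. Each later layer takes its arguments from the preceding one, and consists either of products only or of sums and differences only.

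Let each gate return a random sign. A constant $z\in\{0,1\}$ returns a sign with mean $z/2$. Any other gate obtains signs $\xi,\xi'$ from independent calls to its arguments. A product returns $\xi\xi'$. A sum or difference returns $\xi$ or $\pm\xi'$, with equal probability. The mean of each sign lies in $(-1,1)$, and equals the gate's value times a positive number depending only on its layer. Thus the circuit evaluates to zero exactly when its output sign is fair.

Node $j\le L$ is either idle or holds a gate of layer $j$ and the list of signs it has received. Node $L+1$ calls the output gate and holds a list of length 0 or 1. A state is *valid* if it is a possible stack of calls. Invalid states have no transitions.

In a valid state, the lowest active node acts at rate 1. If its list is incomplete, it calls its next argument. Otherwise it returns a sign to its caller and becomes idle, except that node $L+1$ simply erases its list and so begins a new cycle.

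A cycle visits each valid state at most once, with probability equal to the product of the probabilities of the lists in that state. Giving each local state the probability of its list as weight, and idle states weight 1, therefore defines a product form. The valid states form an irreducible closed class. Hence in every product form, $\pi_{L+1}(+)/\pi_{L+1}(-)$ equals the odds of the output sign.

Finally add a binary node that never changes. When it is 0, the network behaves as above. When it is 1, the only transitions exchange $+$ and $-$ at node $L+1$, at rate 1. A product form now exists exactly when the output sign is fair.

The rate $Q(k,k')$ can be computed by reading the pairs $(k_j,k_j')$ in order while remembering the previous pair and a bounded number of bits. Taking the memory states as matrix indices gives a description 1.1 of polynomial size.

(b) Represent the variables of a 3-SAT formula by binary nodes that never change, and add two further binary nodes. Each violated clause, at rate 1, sets these two nodes to a common fair bit. A satisfying assignment gives a stationary point mass. If there is none, the two nodes are equal and fair under every stationary distribution, so they are not independent. QED

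## 3 Application to Random Neural Networks

In Gelenbe's model each neuron is a counter with $B_i=1$. Neuron $i$ receives external positive and negative signals at rates $\Lambda(i)$ and $\lambda(i)$. While $k_i>0$ it fires at rate $r(i)>0$, losing one unit and sending at most one signal. This signal reaches $j\neq i$ as a positive or negative signal with probability $p^+(i,j)$ or $p^-(i,j)$. The flow equations are

$$q_j=\frac{\Lambda(j)+\sum_iq_ir(i)p^+(i,j)}{r(j)+\lambda(j)+\sum_iq_ir(i)p^-(i,j)} \tag{3.1}$$

When they have a solution with $0<q_j\le1-\gamma$, Theorem 2 computes it in polynomial time for any recurrent topology. The theorems also apply when it is not known beforehand whether a product form exists.

**3.1 An Example: Neurons that Broadcast.** Suppose that when $i$ fires, *every* other neuron $j$ independently receives a positive signal with probability $p^+(i,j)$, a negative signal with probability $p^-(i,j)$, and otherwise nothing. Each neuron's firing is one Kronecker product, and the flow equations are still 3.1, with geometric marginals.

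Put $\theta_j=\mathbf 1[k_j>0]-q_j$, $\beta_{ij}=p^+(i,j)/q_j-p^-(i,j)$, and $\beta_{ii}=0$. The residual 2.3 is

$$\sum_j\Big[\frac{\Lambda(j)}{q_j}-\lambda(j)-r(j)\Big]\theta_j+\sum_ir(i)q_i\Big[\prod_j(1+\beta_{ij}\theta_j)-1\Big]$$

Products of distinct $\theta_j$ are linearly independent. Product form therefore requires, besides equation 3.1, the exponentially many conditions

$$\sum_ir(i)q_i\prod_{j\in T}\beta_{ij}=0\quad\text{for all sets }T\text{ with }|T|\ge2$$

Theorem 3 tests all of them together, at a solution that is not given in advance.

The conditions can hold because inhibition can cancel the correlation caused by shared excitation. Take four neurons with all $\lambda(i)=0$. Neuron 1 excites both 3 and 4. Neuron 2 excites 3 and inhibits 4. Neurons 3 and 4 send nothing. If equation 3.1 gives loads in $(0,1)$, the only further condition is $q_4=\Lambda(1)/\Lambda(2)$. This network has a product form exactly when $\Lambda(4)/r(4)=\Lambda(1)/\Lambda(2)$.

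## 4 Conclusions

For the networks 1.1, the existence of a positive product form is by itself enough to make that product form computable in polynomial time, given a margin for any counters. No knowledge of why it holds is needed. For finite nodes we also obtain an exact decision procedure with polynomially many arithmetic operations.

We have not shown that the margin can be dispensed with. Our algorithms also do not cover counters with batch jumps or with rates that keep changing at high levels.

## Appendix A Proof of Theorem 1

We first group the transitions into finitely many types. A *move* of node $i$ is a pair $(a,a')$. For a counter, all pairs with $a>B_i$ and the same value of $a'-a$ count as one move.

Form a layered graph whose vertices are the matrix indices in equation 1.1. In layer $i$, put one edge for each move and each positive entry of its matrix. A *type* $\tau$ is a path through all $n$ layers. Discard edges and vertices lying on no such path. Expanding equation 1.1 splits each transition among types.

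All transitions of type $\tau$ have the same *increment* $\Delta_\tau=\phi(k')-\phi(k)\in\{-1,0,1\}^N$, which is a sum of contributions from the edges of $\tau$. Let $U$ be the span of all increments.

The total flow $J_\tau(f)$ of type $\tau$ under $m_f$ is the product of its edge weights. The weight of an edge is its matrix entry times $e^{f_{i,a}}$, or times $e^{f_{i,B_i}}q_i/(1-q_i)$ for a move with $a>B_i$. Thus

$$v(f)=\sum_\tau J_\tau(f)\Delta_\tau$$

Let $F(k,k')=m_{f^*}(k)Q(k,k')$. Since the total rates are bounded, stationarity gives

$$\sum_{k,k'}F(k,k')[y(k')-y(k)]=0 \tag{A.1}$$

for every $m_{f^*}$-integrable function $y$. Put $g=f-f^*$ and $t_\tau=\langle g,\Delta_\tau\rangle$. The choice $y=m_f/m_{f^*}$ gives

$$\sum_\tau J_\tau(f)(e^{t_\tau}-1)=0 \tag{A.2}$$

Subtracting $\langle g,v(f)\rangle=\sum_\tau J_\tau(f)t_\tau$ yields equation 2.2.

If $m_f$ solves the flow equations, then $v(f)=0$, because each coordinate of $\phi$ is an integrable function of a single node. Since $\psi(t)>0$ for $t\ne0$, it follows that $g\in U^\perp$. For any $g\in U^\perp$, the ratio $m_f/m_{f^*}$ is unchanged by transitions, so $f$ is stationary. In an irreducible network this ratio is constant. QED

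## Appendix B Proof of Theorem 2

Call $f$ *admissible* if its tail coordinates are at most $-\gamma/4$. We fix $K=2^{\ell^C}$, with $C$ an absolute constant, so large that $K\ge\max(100,N,8/\gamma)$ and that Lemmas 1–3 hold. Each of their bounds is of size $2^{\mathrm{poly}(\ell)}$, independently of $K$ and $\varepsilon$, so this choice is possible. A state is *truncated* if $k_i\le B_i+1$ for all $i$.

**B.1 Elementary Bounds.**

**Lemma 1.** *(a) The number of types, the number of truncated states, every $\|\Delta_\tau\|$, and the total rate out of any state are at most $K$.*

*(b) For admissible $f$, the gradient and Hessian of $\log J_\tau$ have norm at most $K$. The mean of $\|\phi(k')\|$ over the flow of any one type is at most $K$.*

*(c) If $y$ lies in the span of increments $z_1,\ldots,z_j$, then $\|y\|\le K\max_a|\langle y,z_a\rangle|$.*

*(d) If a product form with margin $\gamma$ exists, there is a stationary $f^*$ with $\|f^*\|\le K$ and tail coordinates at most $-\gamma$.*

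**Proof.** Part (a) is immediate. For (b), use the formula for the edge weights and $1-q_i\ge\gamma/8$. Within the flow of one type, the variables $k_i-B_i$ belonging to moves with $a>B_i$ are independent and geometric on $\{1,2,\ldots\}$ with ratios $q_i$, and the other $k_i$ are fixed. Part (c) is Cramer's rule for the integer Gram matrix of an independent subset of the $z_a$.

For (d), let $f^0$ be stationary with tail coordinates at most $-\gamma$. The flow along a transition cannot exceed the total flow out of its destination. Hence $\langle f^0,\Delta_\tau\rangle\ge-L$ for all $\tau$, with $L=\mathrm{poly}(\ell)$.

Since $v(f^0)=0$ and all flows are positive, $-\Delta_\tau$ is a nonnegative combination of increments. By Carathéodory's theorem and Cramer's rule, at most $N$ increments with coefficients at most $N!$ suffice. Thus $|\langle f^0,\Delta_\tau\rangle|\le N\cdot N!\,L$.

Now require $\langle f,\Delta_\tau\rangle=\langle f^0,\Delta_\tau\rangle$ for all $\tau$, with tail coordinates at most $-\gamma$. This feasible linear system has matrix entries in $\{-1,0,1\}$. Cramer's rule on a minimal face gives a solution of norm $2^{\mathrm{poly}(\ell)}$. It lies in $f^0+U^\perp$ and is therefore stationary. QED

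**B.2 An Error Bound Valid at Every Scale.**

**Lemma 2.** *Let $f^*$ be admissible and stationary, let $g\in\mathbb R^N$, and put $t_\tau=\langle g,\Delta_\tau\rangle$. There is a vector $w$ with $\|w\|\le K$, orthogonal to every $\Delta_\tau$ with $t_\tau=0$, such that*

$$\sum_\tau J_\tau(f^*)|t_\tau|\le-\langle w,Dv(f^*)g\rangle \tag{B.1}$$

*If $f^*+g$ is admissible, then $W=\sum_\tau J_\tau(f^*+g)|e^{t_\tau}-1|$ satisfies*

$$\|v(f^*+g)\|/K\le W\le-\langle w,v(f^*+g)\rangle \tag{B.2}$$

**Proof.** Let $M=\lceil(C_0N/\gamma)^2\rceil$, with $C_0$ a large absolute constant. For integer vectors $z$ with $\|z\|_\infty\le M$, impose

$$\langle w,z\rangle\ge1\ \text{ if }\langle g,z\rangle>0,\qquad\langle w,z\rangle=0\ \text{ if }\langle g,z\rangle=0$$

A large multiple of $g$ satisfies this finite system. By Cramer's rule on a minimal face, some solution has $\|w\|_\infty\le N!M^N$. Put $y(k)=\langle w,\phi(k)\rangle$.

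Let $h(k)$ be either $\langle g,\phi(k)\rangle$ or its exponential. On the finite set $\Omega=\{k:\|\phi(k)\|_\infty\le M\}$, the inequality $h(k)>h(k')$ implies $y(k)\ge y(k')+1$. There is thus a step function $c$, with $|c|\le M\|w\|_1+1/2$, such that for $k\in\Omega$ and real $s$,

$$y(k)\ge c(s)+\tfrac12\ \text{ if }h(k)>s,\qquad y(k)\le c(s)-\tfrac12\ \text{ if }h(k)\le s$$

Apply equation A.1 to the integrable function $hy-\int_0^hc(s)\,ds$. This gives

$$\sum_{k,k'}F(k,k')h(k)[y(k')-y(k)]=\sum_{k,k'}F(k,k')\int_{h(k')}^{h(k)}[y(k')-c(s)]\,ds \tag{B.3}$$

If $k'\in\Omega$, the integral is at most $-|h(k)-h(k')|/2$, whichever limit is larger. Otherwise $Z=\|\phi(k')\|_\infty$ exceeds $M$, and the integral is at most $(2\|w\|_1Z+1/2)|h(k)-h(k')|$. Hence expression B.3 is at most

$$-\sum_{k,k'}F(k,k')|h(k)-h(k')|\Big(\tfrac12-(2\|w\|_1Z+1)\mathbf 1[Z>M]\Big)$$

Split this sum into types. Within type $\tau$, the weights $F|h(k)-h(k')|$ are $|t_\tau|$ times the flow under $f^*$ for the first choice of $h$. For the second choice they are $|e^{t_\tau}-1|$ times the flow under $f^*+g$.

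In either normalized flow, $\mathrm{Prob}[Z>j]\le ne^{-\gamma(j-1)/4}$ for $j\ge1$. The mean of $(2\|w\|_1Z+1)\mathbf 1[Z>M]$ within the type is therefore at most

$$3N\cdot N!\,M^N\sum_{j>M}jn\,e^{-\gamma(j-2)/4}\le\tfrac14$$

by the choice of $M$. For the two choices of $h$, the left side of equation B.3 equals $\langle w,Dv(f^*)g\rangle$ and $\langle w,v(f^*+g)\rangle$, respectively. Replacing $w$ by $4w$ proves B.1 and the second inequality in B.2.

Finally take $h$ to be the exponential and apply equation A.1 to $h\phi$:

$$v(f^*+g)=\sum_{k,k'}F(k,k')[h(k)-h(k')]\phi(k')$$

Splitting into types and using Lemma 1(b) gives the remaining inequality. QED

**B.3 Computing with Small Flows.** Let $V$ be spanned by some increments, and let $P$ be the orthogonal projection onto $V^\perp$. Call a type *unresolved* if its increment is not in $V$.

**Lemma 3.** *Given $V$ and a rational admissible $f$, one can decide in polynomial time whether $V=U$. If $V\ne U$, one can find an unresolved type $\sigma$ with*

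$$\sum_{\tau\ \mathrm{unresolved}}J_\tau(f)\le KJ_\sigma(f)$$

*and compute $Pv(f)/J_\sigma(f)$ within $2^{-p}$, in time polynomial in $\ell$, $p$, and the length of $f$.*

**Proof.** Approximate the logarithms of the edge weights within 1. By dynamic programming, choose for each vertex a heaviest path from the source and a heaviest path to the sink, for the approximate weights. For each edge or interior vertex $x$, join the chosen paths through $x$ to obtain a type $\tau(x)$.

The total flow $\Phi(x)$ of the types through $x$ is at most $J_{\tau(x)}$ times $e^{2n}$ times the number of types. Along any type $\tau$, the contributions of the chosen partial paths telescope:

$$\Delta_\tau=\sum_{\text{edges }x\text{ of }\tau}\Delta_{\tau(x)}-\sum_{\text{interior vertices }x\text{ of }\tau}\Delta_{\tau(x)} \tag{B.4}$$

Thus every unresolved type passes through some $x$ with $\tau(x)$ unresolved. This decides whether $V=U$. If $V\neq U$, take for $\sigma$ the unresolved $\tau(x)$ of largest approximate weight. Then

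$$\sum_{\tau\ \mathrm{unresolved}}J_\tau\le\sum_{x:\ \tau(x)\ \mathrm{unresolved}}\Phi(x)\le KJ_\sigma$$

Equation B.4 also gives $Pv=\sum_x\pm\Phi(x)P\Delta_{\tau(x)}$. Only the $x$ with $\tau(x)$ unresolved contribute, and for these $\Phi(x)/J_\sigma\le K$.

These ratios are obtained from the edge weights by polynomially many additions, multiplications, and divisions of positive numbers. Floating point arithmetic with exponents and mantissas of polynomial length therefore gives the required accuracy. QED

**B.4 The Search.** We use the central-cut ellipsoid method in the following form (Grötschel *et al.* 1988, Theorem 3.2.1). Suppose an unknown ball of radius $\rho$ lies in a known ball of radius $\rho'$, where $\rho<1<\rho'$. The method proposes rational points $f$. Each may be answered by a rational vector $c$ with $\langle c,y-f\rangle>0$ throughout the unknown ball. This can continue for only polynomially many rounds in the dimension and $\log(\rho'/\rho)$, and the proposed points have polynomial length.

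Suppose that a product form with margin $\gamma$ exists, and take $f^*$ from Lemma 1(d). Let $\mathcal D$ be the box defined by $\|f\|_\infty\le K+1$ and tail coordinates at most $-\gamma/2$.

At stage $j$ we hold a $j$-dimensional space $V$ spanned by increments and a point $f_j\in\mathcal D$. The projection $d$ of $f_j-f^*$ onto $V$ satisfies

$$\|d\|\le\delta,\qquad\delta=\varepsilon K^{10j-10N-20}\le K^{-20} \tag{B.5}$$

Initially $V=0$ and $f_0$ is any point of $\mathcal D$ with integer coordinates. If $V=U$, the search ends. In that case $f_j-d$ is admissible and belongs to $f^*+U^\perp$, so $f_j$ is within $\varepsilon K^{-20}$ of a stationary vector.

Otherwise, run the ellipsoid method in the affine space $f_j+V^\perp$. The unknown ball has center $f^*+d$ and radius $\delta^3$. It lies in $\mathcal D$ and within distance $4K^2$ of $f_j$. Passing to an integer basis of $V^\perp$ changes the radii by at most a factor $2^{\mathrm{poly}(\ell)}$.

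Answer a proposed point outside $\mathcal D$ with a violated constraint. For a proposed $f\in\mathcal D$, put $u=Pv(f)$. Use Lemma 3 to obtain $\sigma$ and a vector $c$ with $\|c-u/J_\sigma(f)\|\le\delta^3$. Then apply this rule:

- If $\|c\|\le K^5\delta$, set $f_{j+1}=f$, add $\Delta_\sigma$ to $V$, and begin the next stage.
- If $\|c\|>K^5\delta$, answer with $c$.

To verify both cases, put $g=f-f^*-d\in V^\perp$ and $t_\tau=\langle g,\Delta_\tau\rangle$. Write

$$J_\tau=J_\tau(f),\qquad J'_\tau=J_\tau(f^*+g),\qquad u'=Pv(f^*+g),\qquad S=\sum_{\tau\ \mathrm{unresolved}}J'_\tau$$

Both $f$ and $f^*+g=f-d$ are admissible. Lemmas 1 and 3 give

$$|J_\tau-J'_\tau|\le2K\delta J'_\tau,\qquad\|u-u'\|\le2K^2\delta S,\qquad\frac S{2K}\le J_\sigma\le2S \tag{B.6}$$

We have $t_\tau=0$ for every resolved type, so the vector $w$ of Lemma 2 lies in $V^\perp$. Hence B.2 gives

$$\|u'\|/K\le W\le K\|u'\| \tag{B.7}$$

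*First case.* By B.6, $\|u'\|\le5K^5\delta S$, and so $W\le5K^6\delta S$. Since $J'_\sigma\ge S/(4K)$, we obtain $|e^{t_\sigma}-1|\le20K^7\delta$, and hence $|t_\sigma|\le K^8\delta$.

Therefore $|\langle f-f^*,z\rangle|\le2K^8\delta$ for $z=\Delta_\sigma$ and for all the increments spanning $V$. By Lemma 1(c), the projection of $f-f^*$ onto the enlarged space has norm at most $K^{10}\delta$. This is B.5 for stage $j+1$.

*Second case.* By B.6, $\|u'\|\ge K^4\delta S/5$, and so $W\ge K^3\delta S/5$. By equation A.2, the types with $t_\tau<0$ contribute exactly half of $W$. For $t\le0$ we have $\psi(t)\ge(1-e^t)^2/2$. The Cauchy–Schwarz inequality now gives

$$H:=\sum_\tau J'_\tau\psi(t_\tau)\ge\frac{W^2}{8S}\ge\frac{K^6\delta^2S}{200}$$

Since $\psi(t)\ge\min(t^2,|t|)/3$, we have $\beta|t|\le\psi(t)/2+3\beta^2/2$ for $0\le\beta\le1/6$. Use this with $\beta=2K\delta$, together with equations 2.2 and B.6:

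$$-\langle g,u\rangle\ge H-2K\delta\sum_{\tau\ \mathrm{unresolved}}J'_\tau|t_\tau|\ge\frac H2-6K^2\delta^2S\ge2\delta^2J_\sigma$$

Also $\|g\|\le3K^2$ and $\|c\|\le2K^2$. For every $y$ in the unknown ball it follows that

$$\langle c,y-f\rangle\ge2\delta^2-3K^2\delta^3-2K^2\delta^3>0$$

Thus the answer is valid, and each stage reaches the first case after polynomially many rounds. There are at most $N$ stages, and $\log(1/\delta)$ is polynomial in $\ell$ and $b$. The search therefore takes polynomial time. On an arbitrary input, we report failure if this time bound is exceeded or a step cannot be carried out.

**B.5 The Final Check.** For each counter, $R_f(k)$ depends on $k_i$ only through $\min(k_i,B_i+1)$. It is therefore enough to bound

$$E(f)=\sum_{k\ \mathrm{truncated}}R_f(k)^2$$

Write $R_f=I-O$ as in equation 2.3. Both terms are ordered matrix products:

$$I(k)=\prod_i\sum_a\frac{m_i(a)}{m_i(k_i)}A_i(a,k_i),\qquad O(k)=\prod_i\sum_aA_i(k_i,a)$$

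where the $m_i$ are the factors of $m_f$. To compute $\sum I^2$, $\sum IO$, or $\sum O^2$, take the Kronecker product of the two matrices at each node, sum over $k_i$, and multiply the results. No subtraction is involved, so floating point arithmetic gives any polynomial number of significant digits in polynomial time.

Report failure if one of the computed sums exceeds $K^4$. Otherwise compute $E(f)$ within $\varepsilon^2/4$. Return $f$ if the computed value is at most $\varepsilon^2/2$, and report failure if not. This proves part (b).

Suppose $\hat f$ is stationary and $\|f-\hat f\|\le1/K$. Then

$$R_f(k')=\sum_k\frac{m_{\hat f}(k)Q(k,k')}{m_{\hat f}(k')}\Big(e^{\langle f-\hat f,\phi(k)-\phi(k')\rangle}-1\Big)$$

and the coefficients sum to at most $K$. Hence $|R_f|\le2K^2\|f-\hat f\|$ and

$$E(f)\le K^6\|f-\hat f\|^2 \tag{B.8}$$

Under the hypothesis of part (a), the point found in Section B.4 therefore passes the check. QED

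## Appendix C Proof of Theorem 3

We refine the output of Theorem 2 by Newton's method. The Jacobian may have doubly exponentially small singular values, but the errors to which it is applied are correspondingly small. Put $\Gamma=K^{5N}$.

**Lemma 4.** *Let $f^*$ be admissible and stationary, and write $F_\tau=J_\tau(f^*)$. If $s\in U$ and $Dv(f^*)s=\sum_\tau c_\tau F_\tau\Delta_\tau$ with all $|c_\tau|\le c$, then $\|s\|\le\Gamma c$.*

**Proof.** Let $V\ne U$ be spanned by increments, and write $s=d+g$ with $d\in V$ and $g\in V^\perp$. By Lemma 1(b), $Dv(f^*)g$ has a representation of the same form, with coefficients at most $c+K\|d\|$ in absolute value. Apply B.1, in which $w\in V^\perp$:

$$\sum_{\tau\ \mathrm{unresolved}}F_\tau|\langle g,\Delta_\tau\rangle|\le K^2(c+K\|d\|)\sum_{\tau\ \mathrm{unresolved}}F_\tau$$

Some unresolved type therefore has $|\langle g,\Delta_\tau\rangle|\le K^2(c+K\|d\|)$. Add its increment to $V$. By Lemma 1(c), the new projection $d'$ satisfies $c+\|d'\|\le K^5(c+\|d\|)$. Starting from $V=0$, we reach $V=U$ in at most $N$ steps. QED

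**C.1 The Iteration.** We store $x=(e^{f_1},\ldots,e^{f_N})$. The edge weights are rational functions of $x$. Thus $v(f)$, $Dv(f)$, and $E(f)$ can be evaluated exactly by dynamic programming, with polynomially many arithmetic operations. The search in Section B.4 supplies a basis of $U$. One step of the iteration is:

$$\text{find }s\in U\text{ with }Dv(f)s=-v(f),\quad\text{and replace each }x_j\text{ by }x_j(1+s_j)$$

Suppose a product form with margin $\gamma$ exists. Theorem 2 gives a starting point in $\mathcal D$ at any prescribed distance $2^{-\mathrm{poly}(\ell)}$ from the stationary vectors. Its exponential can be approximated to the same relative accuracy, using repeated squaring for the powers of 2.

The stationary vectors are the points of a translate of $U^\perp$ that have negative tail coordinates. We may therefore write $f=f^*+g$, with $f^*$ stationary, $g\in U$, and $\delta=\|g\|\le1/(2\Gamma K^4)$.

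On the segment from $f^*$ to $f$, Lemma 1(b) bounds the Hessian of $J_\tau$ by $K^3F_\tau$. Taylor's formula then expresses both $v(f)-Dv(f)g$ and $[Dv(f)-Dv(f^*)]y$ in the form $\sum_\tau c_\tau F_\tau\Delta_\tau$. The coefficients are bounded by $K^3\delta^2$ and $K^3\delta\|y\|$, respectively.

Since $\Gamma K^3\delta\le1/2$, Lemma 4 shows that $Dv(f)$ is injective on $U$. It maps $U$ into $U$, so the step is defined. The same lemma gives

$$\|s+g\|\le\Gamma K^3\big(\delta^2+\delta\|s+g\|\big),\qquad\text{hence}\qquad\|s+g\|\le2\Gamma K^3\delta^2$$

In particular $\|s\|\le2\delta$. Because $|\log(1+s_j)-s_j|\le s_j^2$, the new distance is at most $\Gamma K^4\delta^2$. After $r$ steps it is at most $2^{-2^r}$.

The total displacement is less than $\gamma/8$. All points used thus remain admissible, and $x$ remains in the box

$$\mathcal X=\{x:\ 4^{-K}\le x_j\le4^K\text{ for all }j,\quad x_j\le1-\gamma/8\text{ for tail coordinates}\}$$

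**C.2 The Exact Test.** We use Theorem 1 of Jeronimo *et al.* (2013). Consider a compact connected set in $\mathbb R^N$, $N\ge2$, defined by $\mu$ weak polynomial inequalities. Suppose these polynomials and a further polynomial $\Psi$ have integer coefficients bounded by $H_0$, and degrees at most an even number $D$. Then the minimum of $\Psi$ on the set is zero or has absolute value at least

$$\big(2^{4-N/2}\max(H_0,2N+2\mu)\,D^N\big)^{-N2^ND^N}$$

The formulas in Section B.5 show that $(\prod_jx_j)^2E$ is a polynomial in $x$ of degree at most $4N$. Clearing denominators gives a nonnegative integer polynomial $\Psi$ with coefficients bounded by $2^{\mathrm{poly}(\ell)}$. The inequalities defining $\mathcal X$ have integer coefficients at most $4^K$. Hence, for a fixed polynomial $p$, the minimum of $\Psi$ on $\mathcal X$ is zero or at least

$$\eta=2^{-2^{p(\ell)}}$$

This number is computable by $p(\ell)$ squarings.

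The algorithm runs the procedure of Theorem 2 and then $r$ Newton steps. It answers "yes" exactly when the final $x$ lies in $\mathcal X$ and $\Psi(x)<\eta$. If any step fails, it answers "no."

If a product form with margin $\gamma$ exists, Section C.1 and inequality B.8 show that a fixed polynomial number $r$ of steps gives $\Psi(x)<\eta$. Conversely, if the answer is "yes," then $\Psi$ has a zero in $\mathcal X$. At that point every residual vanishes and every load is less than 1, so the network has a product form. QED
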